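# An Ω(n log n) Lower Bound for Vertex-Weighted Determinants of Graphs of Dilworth Number Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound is proved for the determinant of an adjacency matrix with variable diagonal. For threshold graphs, which are the graphs of Dilworth number 1, this determinant takes $O(n)$ arithmetic operations, by the recurrence behind Fürer's algorithm for the characteristic polynomial. We construct split graphs of Dilworth number 2 (split permutation graphs) for which every straight-line program over $\mathbb C$ needs $\Omega(n\log n)$ multiplications and divisions. The bound is unconditional, and the program may depend on the graph. Every proper hereditary subclass has programs of linear size, so split permutation graphs form a minimal hereditary class on which the linear bound fails. The same lower bound holds for the weighted spanning tree count of planar graphs.

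**Keywords:** Lower Bounds, Threshold Graphs, Determinant, Characteristic Polynomial

## 1 Introduction

The vertex-weighted determinant of an $n$-vertex graph $G$ with adjacency matrix $A$ is the polynomial
$$\Delta_G(d_1,\dots,d_n)=\det\big(A+\operatorname{diag}(d_1,\dots,d_n)\big).$$
It specializes to the characteristic polynomial $\chi(G,\lambda)=(-1)^n\Delta_G(-\lambda,\dots,-\lambda)$. For threshold graphs, Fürer [6] evaluates $\Delta_G$ with $O(n)$ operations by a three-term recurrence. From this recurrence he obtains all coefficients of $\chi$ in time $O(n\log^2 n)$, improving the quadratic algorithm of Jacobs et al. [8]. He asks whether larger classes, from cographs up to perfect graphs, admit comparable algorithms. For bounded clique-width, Fürer et al. [7] later diagonalized $A-\lambda I$ by congruence in linear time, given a clique-width expression. Here we show that the linear bound for $\Delta_G$ fails on a class of perfect graphs very close to the threshold graphs.

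For vertices $u,v$ write $u\preceq v$ if $N(u)\subseteq N(v)\cup\{v\}$. The *Dilworth number* of a graph is the least number of $\preceq$-chains covering its vertices. A *split graph* has a vertex partition into a clique and an independent set. Threshold graphs are exactly the graphs of Dilworth number 1, and they are split [10]. The split graphs of Dilworth number at most 2 are the *split permutation graphs* (see [1]).

We give explicit split permutation graphs for which every straight-line program over $\mathbb C$ computing $\Delta_G$ has $\Omega(n\log n)$ multiplications and divisions. No smaller hereditary class has this property. The inputs are the diagonal entries, as in the determinant algorithm of [6]. We do not decide whether the bound $O(n\log^2 n)$ for all coefficients of $\chi$ can be improved or extended.

The classical $\Omega(n\log n)$ bounds of Strassen [12] and of Baur and Strassen [2] apply to the elementary symmetric functions, and hence to coefficients of the characteristic polynomial of a diagonal matrix. They do not separate graph classes, and the determinant of a diagonal matrix takes linear time. The closest lower bound known to us is due to Curticapean and Wang [5]. They show that weighted perfect matchings of planar graphs cannot be counted with $O(n^{\omega/2-\varepsilon})$ operations, where $\omega$ is the exponent of matrix multiplication. This is superlinear only if $\omega>2$. Our proof gives $\Omega(n\log n)$ for a planar Laplacian determinant, whatever the value of $\omega$.

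The proof extracts from the gradient of $\Delta_G$ a list of polynomials whose lightest monomials are lattice paths. The paths come from the total order construction of Christ, Pálvölgyi and Stojaković [4]. In the spirit of Morgenstern [11], a large minor of their incidence matrix then gives the lower bound. Up to scaling and reindexing, the Fourier blocks of this matrix occur in a recent study of the bit length of shortest path weights [13, Appendix F.1], which bounds the expected logarithm of a sum of their squared minors from below. We therefore do not claim the estimate of minors as new, but we prove in full the form that we need.

Section 2 constructs the graphs, and Section 3 sets up the algebraic tools. Section 4 estimates the minors, and Section 5 proves the lower bound. Section 6 treats subclasses and the characteristic polynomial, and Section 7 lists open problems.

## 2 The Determinant of a Weighted Split Permutation Graph

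We start with an auxiliary graph $H_w$. It has a ground node and nodes $(\ell,h)$ with layer $0\le\ell\le 3w$ and column $0\le h\le 2w$. Its edges are

- a *ground edge* from the ground node to each $(0,h)$,
- a *straight edge* from $(\ell,h)$ to $(\ell-1,h)$, for $\ell\ge1$,
- a *slanted edge* from $(\ell,h)$ to $(\ell-1,h+1)$, for $\ell\ge 1$ and $h<2w$.

This graph is planar. It has $m=(3w+1)(2w+1)$ nodes besides the ground node, and fewer than $2m$ edges. Give the ground node the number $0$ and $(\ell,h)$ the number $\ell(2w+1)+h+1$. Write edges as pairs $e=(i,j)$ with $i<j$.

Attach a variable $c_e$ to each edge. Let $K$ be the symmetric $m\times m$ matrix of the quadratic form
$$\sum_{e=(i,j)}c_e(\varphi_j-\varphi_i)^2,\qquad \varphi_0=0 .$$
By the matrix-tree theorem, $\tau_w=\det K$ is the weighted count of spanning trees of $H_w$.

Now define a split graph $G_w$. Its independent set consists of the points $\pm1,\dots,\pm m$. Its clique consists of the intervals $[-i,i]$ for $0\le i\le m$, and one *edge interval* $[-i,j]$ for each edge $(i,j)$ of $H_w$. A point is adjacent to the intervals that contain it.

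The edge intervals are nested. Indeed, for edges $(i,j)$ and $(i',j')$ with $i<i'$, we have $j\le i+2w+1\le i'+2w\le j'$. Hence two chains cover $G_w$. One is
$$m\preceq\dots\preceq 1\preceq[0,0]\preceq[-1,1]\preceq\dots\preceq[-m,m].$$
The other is $-m\preceq\dots\preceq-1$, followed by the edge intervals in order of inclusion.

Put the weight $0$ on every point, $1$ on every $[-i,i]$, and $1-1/c_e$ on the interval of the edge $e$. To write the quadratic form of $A+\operatorname{diag}(d)$, use coordinates $\pi_p$ for the points, $\xi_i$ for $[-i,i]$, and $\xi_e$ for the edge intervals. Let
$$\varphi_i=\sum_{0<p\le i}\pi_p,\qquad \psi_i=\sum_{0<|p|\le i}\pi_p,\qquad \xi_0'=\sum_{i=0}^m\xi_i+\sum_e\xi_e .$$
Then the form is
$$\xi_0'^{\,2}-\sum_e\frac{\xi_e^2}{c_e}+2\sum_{i=1}^m\xi_i\psi_i+2\sum_{e=(i,j)}\xi_e(\psi_i+\varphi_j-\varphi_i).$$
For $i\ge1$, let $\xi_i'$ be $\xi_i$ plus the sum of the $\xi_e$ over the edges with smaller end $i$. For $e=(i,j)$, let $\xi'_e=\xi_e-c_e(\varphi_j-\varphi_i)$. The change of coordinates from $(\pi,\xi)$ to $(\varphi,\psi,\xi')$ has determinant $\pm1$, and the form becomes
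$$\xi_0'^{\,2}+2\sum_{i=1}^m\xi_i'\psi_i-\sum_e\frac{\xi_e'^{\,2}}{c_e}+\sum_{e=(i,j)}c_e(\varphi_j-\varphi_i)^2 .$$
The four parts involve disjoint sets of coordinates. Taking determinants gives the following.

**Theorem 1.** *$G_w$ is a split permutation graph with $\Theta(w^2)$ vertices. With the weights above,*
$$\tau_w=\pm\,\Delta_{G_w}(d)\prod_e c_e .\qquad\square$$

## 3 Complexity in the Algebraic Model

A straight-line program starts from variables and complex constants and applies $+,-,\times,/$ in the field of rational functions. For a list $f$ of rational functions, $L(f)$ is the least number of multiplications and divisions in a program computing $f$. Additions, subtractions and multiplications by constants are free. We use two classical theorems.

- **Degree bound** ([12], see [3, Section 8.1]). If $f_1,\dots,f_N\in\mathbb C(x_1,\dots,x_N)$ are algebraically independent, then $L(f)\ge\log_2[\mathbb C(x):\mathbb C(f)]$.
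- **Derivative inequality** [2]. Every $f\in\mathbb C(x_1,\dots,x_N)$ satisfies $L(f,\partial f/\partial x_1,\dots,\partial f/\partial x_N)\le3L(f)$.

Substituting into a program can cause a division by zero. We avoid this in the usual way, by allowing limits. Setting a variable $z$ to zero is *defined* for a rational function if its reduced denominator is not divisible by $z$. A list $g(x)$ is a *limit* of a list $f(x,z_1,\dots,z_k)$ if it arises by setting $z_1,\dots,z_k$ to zero in this order, with every step defined. Let $\underline L(g)$ be the minimum of $L(f)$ over all such $f$ and all $k\ge 0$.

Clearly $\underline L\le L$. The measure $\underline L$ is subadditive under concatenation of lists. It does not increase when we pass to a limit or to linear combinations with constant coefficients.

**Lemma 1.**

*(a) If substituting a list $\sigma$ for the variables of $g$ makes no denominator vanish identically, then $\underline L(g(\sigma))\le\underline L(g)+L(\sigma)$.*

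*(b) If $g\ne0$ is a rational function of $N$ variables, then the list of all $(\partial g/\partial x_i)/g$ has $\underline L\le 3\underline L(g)+N$.*

*Proof.* Let $g$ be a limit of $f(x,z)$ with $L(f)=\underline L(g)$.

For (a), run the program for $f$ on $x_i=\sigma_i+z_i'$, with new variables $z_i'$. These inputs together with $z$ are algebraically independent, so no division by zero occurs. Setting $z$ to zero gives $g(\sigma+z')$, and then setting $z'$ to zero gives $g(\sigma)$.

For (b), apply the derivative inequality to $f$ and divide by $f$. Differentiation by $x_i$ commutes with setting $z$ to zero, and the limit of $f$ is nonzero. $\square$

Suppose that each variable $x_j$ has a real weight. The weight of a monomial is the sum of the weights of its factors.

**Lemma 2.** *Let $g$ be a list of polynomials in $x_1,\dots,x_N$, each with a unique lightest monomial. Let the rows of a matrix $Q$ be the exponent vectors of these monomials. Then $\underline L(g)\ge\log_2|\det Q'|$ for every nonsingular square submatrix $Q'$ of $Q$.*

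*Proof.* Let $g$ be a limit of $f(x,z_1,\dots,z_k)$. Order the exponent vectors in $\mathbb Z^{N+k}$ first by the exponent of $z_1$, then by that of $z_2$, and so on. Break ties by the weight in $x$, and then lexicographically. This total order is compatible with addition.

For a nonzero polynomial $p$, let $v(p)$ be its least exponent vector, and put $v(p/q)=v(p)-v(q)$. Then $v$ is a valuation. In particular, a sum of nonzero elements with distinct values is nonzero and has the least of these values. Each step from $f_i$ to its nonzero limit $g_i$ preserves $v$. So $v(f_i)$ is row $i$ of $Q$, padded with zeros.

Let $\mathcal F$ consist of the $f_i$ belonging to rows of $Q'$ and all variables not belonging to columns of $Q'$, including $z_1,\dots,z_k$. This list has $N+k$ members, and their values generate a sublattice $\Lambda$ of index $|\det Q'|$. Distinct monomials in the members of $\mathcal F$ have distinct values. Hence $\mathcal F$ is algebraically independent, and every nonzero element of $\mathbb C(\mathcal F)$ has its value in $\Lambda$.

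It follows that Laurent monomials from distinct cosets of $\Lambda$ are linearly independent over $\mathbb C(\mathcal F)$. The degree bound gives $L(f)\ge L(\mathcal F)\ge\log_2|\det Q'|$. $\square$

## 4 The Minors of a Path Matrix

Let $u_1,\dots,u_w$ be distinct numbers in $(0,1)$. Let $T_s$ be the set of indices of the $s$ smallest, and put $\kappa(s,t)=|\{i\in T_s:i<t\}|$. The *path matrix* $Q$ has rows $(h,s)$ and columns $(t,j)$, where $0\le h,j<w$ and $1\le s,t\le w$. Its entries are
$$Q_{(h,s),(t,j)}=\begin{cases}1&\text{if } t\in T_s\text{ and } j\equiv h+\kappa(s,t)\pmod w,\\0&\text{otherwise.}\end{cases}$$
Row $(h,s)$ records the moves of a walk that starts at $h$ and advances by one at the times in $T_s$.

For $\zeta^w=1$, let $Q_\zeta$ be the $w\times w$ matrix whose $(s,t)$ entry is $\zeta^{\kappa(s,t)}$ if $t\in T_s$, and $0$ otherwise. The matrix $Q$ maps the vector $(\zeta^jc_t)_{t,j}$ to $(\zeta^h(Q_\zeta c)_s)_{h,s}$. Thus unitary Fourier transforms split $Q$ into the blocks $Q_\zeta$, and
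$$\det(I+Q^TQ)=\prod_{\zeta^w=1}\det(I+Q_\zeta^*Q_\zeta).\tag{1}$$

Let $\gamma=2^{30}$, and let $w\ge\gamma$ be a power of two. Choose the $u_t$ independently and uniformly at random. Fix a $w$-th root of unity $\zeta$ with $\operatorname{Re}\zeta\le0$.

We work with right-continuous step functions in $L^2[0,1)$. Let $\alpha_t(\mu)$ be $1$ for $\mu<u_t$ and $\zeta$ for $\mu\ge u_t$. Call $t$ *active* if $\gamma$ divides $t$ and $u_{t-1}<u_t$. For active $t$, put
$$F_t=\mathbf 1_{[u_{t-1},u_t)}\,\alpha_1\cdots\alpha_{t-2}.$$
These functions are linearly independent, since their supports start at distinct points. For a set $B$ of indices, let $\Gamma(B)$ be the Gram determinant of the $F_t$ with active $t\in B$. An empty determinant is $1$. The main step is to show that little volume is lost when two adjacent blocks are joined.

**Lemma 3.** *Let $B=(b-r,b]$ and $B'=(b,b+r]$ be integer intervals in $\{1,\dots,w\}$, where $b$ and $r=\nu\gamma$ are multiples of $\gamma$. Then*
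$$\mathbb E\,\ln\frac{\Gamma(B)\,\Gamma(B')}{\Gamma(B\cup B')}\le\frac{\nu}{10}.$$

*Proof.* Multiply all functions by $\overline{\alpha_1\cdots\alpha_b}$, which preserves inner products. Up to constant factors of modulus one, the $F_t$ become
$$\mathbf 1_{[u_{t-1},u_t)}\,\overline{\alpha_{t+1}\cdots\alpha_b}\quad(t\in B),\qquad\quad \mathbf 1_{[u_{t-1},u_t)}\,\alpha_{b+1}\cdots\alpha_{t-2}\quad(t\in B').$$
Let $V$ and $V'$ be the spans of these two families. The space $V$ depends only on the $u_i$ with $i\in B$. Its functions vanish near $0$ and jump only at these points. The same holds for $V'$ and $B'$.

Let $\Pi,\Pi'$ be the orthogonal projections onto $V,V'$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Pi\Pi'$ on $V$, with orthonormal eigenvectors $\phi_1,\phi_2,\dots$. The Gram matrix of the $(I-\Pi')\phi_i$ is $\operatorname{diag}(1-\lambda_i)$. Hence $0\le\lambda_i<1$, and
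$$\Gamma(B\cup B')=\Gamma(B)\,\Gamma(B')\prod_i(1-\lambda_i).\tag{2}$$

*Step 1: On average, $V$ is spread evenly.* For a finite-dimensional space $U$ of step functions, let $\rho_U(\mu)=\sum_j|\psi_j(\mu)|^2$, where $(\psi_j)$ is an orthonormal basis. This function is independent of the basis, is monotone in $U$, and has integral $\dim U$. We claim that
$$\mathbb E\,\rho_V(\mu)\le\nu\quad\text{for every }\mu.\tag{3}$$

View $[0,1)$ as an oriented circle. For each of the $\nu$ multiples $t$ of $\gamma$ in $B$, active or not, define a function that vanishes outside the arc $[u_{t-1},u_t)$. At a point $\mu$ of this arc its value is $\zeta^{-j}$, where $j$ counts the indices $i\in(t,b]$ with $u_i$ on the arc $(u_{t-1},\mu]$. For active $t$ this is a nonzero multiple of the corresponding generator of $V$. So the span $V^\circ$ of these functions contains $V$.

Rotating all $u_i$ preserves their distribution and rotates $V^\circ$. Thus $\mathbb E\rho_{V^\circ}$ is constant and equals $\mathbb E\dim V^\circ\le\nu$. This proves (3).

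*Step 2: The sum of the $\lambda_i$ is small.* Put $q=\nu\sqrt\gamma$ and $\beta=\alpha_{b+1}\cdots\alpha_{b+q}$. An active $t>b+q$ satisfies $t-2\ge b+q$, as both $t$ and $b+q$ are even. So the generators of $V'$ with $t>b+q$ span a space $\beta U$, where $U$ depends only on the $u_i$ with $i>b+q$. Its codimension in $V'$ is at most $q/\gamma$. The objects $V$, $\beta$ and $U$ are independent.

For $\theta=|\mu-\mu'|$, the assumption $\operatorname{Re}\zeta\le0$ gives
$$\big|\mathbb E\,\beta(\mu)\overline{\beta(\mu')}\big|=|1-\theta+\theta\zeta|^q\le\big(1-2\theta(1-\theta)\big)^{q/2}\le e^{-q\min(\theta,1-\theta)/2}.$$
The integral of this bound over $\mu'$ is at most $4/q$. Since $2|F(\mu)F(\mu')|\le|F(\mu)|^2+|F(\mu')|^2$, every fixed function $F$ satisfies
$$\mathbb E\Big|\int\beta F\Big|^2\le\frac4q\,\|F\|^2 .$$
Condition on $V$ and $U$, and fix orthonormal bases of both. Apply the last inequality to all products $\psi\bar\phi$ of a basis element $\psi$ of $U$ and the conjugate of a basis element $\phi$ of $V$. Summing and using (3), we obtain
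$$\mathbb E\sum_i\lambda_i=\mathbb E\operatorname{tr}(\Pi\Pi')\le\frac q\gamma+\frac4q\int\mathbb E\rho_V\;\mathbb E\rho_U\le\frac q\gamma+\frac{4\nu^2}q=\frac{5\nu}{\sqrt\gamma}.\tag{4}$$

*Step 3: The large $\lambda_i$ are not too close to one.* Let $k$ be the number of $\lambda_i$ exceeding $1/2$. Suppose $k\ge1$, and put $p=\prod_{i\le k}(1-\lambda_i)$. For $i\in B$, let $\delta_i$ be the distance from $u_i$ to the nearest other point of $\{0,1\}\cup\{u_j:j\in B\cup B'\}$.

The intervals of length $\delta_i$ centered at the $u_i$ are disjoint, and every function in $V'$ is constant on each of them. So if $f\in V$ has jump $a_i$ at $u_i$, then
$$\|(I-\Pi')f\|^2\ge\sum_{i\in B}\delta_i|a_i|^2/4 .$$
Let $J$ be the $r\times k$ matrix of jumps of $\phi_1,\dots,\phi_k$, so that $\phi_j=\sum_{i\in B}J_{ij}\mathbf 1_{[u_i,1)}$. We have shown that
$$\operatorname{diag}(1-\lambda_1,\dots,1-\lambda_k)-J^*\operatorname{diag}(\delta_i/4)\,J$$
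is positive semidefinite. By the Cauchy–Binet formula, every set $T$ of $k$ rows of $J$ satisfies
$$|\det J_T|\le\sqrt p\;\prod_{i\in T}2\delta_i^{-1/2}.$$

The Gram determinant of the functions $\mathbf 1_{[u_i,1)}$ with $i\in T$ is the product of the lengths of $k$ disjoint subintervals of $[0,1)$. It is therefore at most $k^{-k}$. Put $\Sigma=\sum_{i\in B}\delta_i^{-1/2}$. The triangle inequality in the $k$-th exterior power gives
$$1=\|\phi_1\wedge\dots\wedge\phi_k\|\le k^{-k/2}\sum_T|\det J_T|\le k^{-k/2}\sqrt p\;\frac{(2\Sigma)^k}{k!}.$$
With $Z=(2e\Sigma)^{2/3}$ and $k!\ge(k/e)^k$, this yields $1/p\le(Z/k)^{3k}$. Using $\ln x\le x$ for $x=Z/(k\gamma^2)$, we get
$$-\ln p\le 6k\ln\gamma+3Z/\gamma^2.\tag{5}$$
This also holds when $k=0$ and $p=1$.

A union bound gives $\Pr[\delta_i\le x]\le4rx$. Hence
$$\mathbb E\,\delta_i^{-1/2}\le\int_0^\infty\min(1,4r/x^2)\,dx=4\sqrt r,$$
and by concavity $\mathbb EZ\le(8e)^{2/3}r\le8\nu\gamma$.

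Finally, $k\le2\sum_i\lambda_i$, and $-\ln(1-\lambda)\le2\lambda$ for $0\le\lambda\le1/2$. By (4) and (5),
$$\mathbb E\sum_i-\ln(1-\lambda_i)\le(2+12\ln\gamma)\frac{5\nu}{\sqrt\gamma}+\frac{24\nu}\gamma<\frac\nu{10}.$$
Together with (2), this proves the lemma. $\square$

Split $\{1,\dots,w\}$ into $D=w/\gamma$ blocks of length $\gamma$. For each such block, the expectation of $\ln\Gamma$ is $\int_0^1(1-x)\ln x\,dx=-3/4$. Now join adjacent blocks in pairs, for $\log_2D$ rounds. By Lemma 3, each round loses at most $D/20$ in expectation. Therefore $\Gamma=\Gamma(\{1,\dots,w\})$ satisfies
$$\mathbb E\ln\Gamma\ge-\frac34D-\frac D{20}\log_2D\ge-\frac34D-\frac D{12}\ln w.\tag{6}$$

We return to the matrix $Q_\zeta$. The points $u_t$ cut $[0,1)$ into intervals numbered $0,\dots,w$. Let $\eta$ be their maximum length. Each length has second moment $2/((w+1)(w+2))$, so $\mathbb E\eta^2\le2/w$. By Jensen's inequality, $\mathbb E\ln(1/(2\eta))\ge\frac12\ln(w/8)$.

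For active $t$, the function $F_t$ vanishes on interval $0$. On interval $s\ge1$ it equals $(Q_\zeta)_{s,t-1}-\bar\zeta(Q_\zeta)_{s,t}$. Let $C$ be the matrix with the orthonormal columns $(e_{t-1}-\bar\zeta e_t)/\sqrt2$ for active $t$, and let $a$ be the number of these columns. The Gram matrix of the $F_t$ is at most $2\eta\,C^*Q_\zeta^*Q_\zeta C$ in the semidefinite order. Thus
$$\det(I+Q_\zeta^*Q_\zeta)\ge\det(I+C^*Q_\zeta^*Q_\zeta C)\ge(2\eta)^{-a}\,\Gamma .$$

The number $a$ depends only on the relative order of the $u_t$, while $\eta$ depends only on their set of values. So $a$ and $\eta$ are independent, and $\mathbb Ea=D/2$. With (6) and $w\ge2^{30}$, we obtain
$$\mathbb E\ln\det(I+Q_\zeta^*Q_\zeta)\ge D\Big(\frac14\ln\frac w8-\frac34-\frac1{12}\ln w\Big)\ge\frac D{10}\ln w .$$

At least half of the $w$-th roots of unity have $\operatorname{Re}\zeta\le0$, and every factor in (1) is at least $1$. Hence some choice of $u$ gives $\ln\det(I+Q^TQ)\ge w^2\ln w/(20\gamma)$. This determinant is the sum of the squares of all minors of $Q$, and there are at most $4^{w^2}$ of them. We have proved the following.

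**Theorem 2.** *For every power of two $w\ge2^{30}$, there are distinct $u_1,\dots,u_w\in(0,1)$ such that the path matrix has a square submatrix $Q'$ with*
$$\log_2|\det Q'|\ge2^{-36}\,w^2\log_2w-w^2.\qquad\square$$

## 5 The Lower Bound

We now find the path matrix inside the derivatives of $\tau_w$. Write $K=\sum_ec_e\,b_eb_e^T$, where $b_e\in\mathbb Z^m$ is the signed incidence vector of $e$ with the ground coordinate omitted. The logarithmic derivatives of $\tau_w$ are the effective resistances
$$R_e=\frac{\partial\tau_w/\partial c_e}{\tau_w}=b_e^TK^{-1}b_e .$$
By Lemma 1(b), their list $R$ satisfies $\underline L(R)\le3\underline L(\tau_w)+O(w^2)$.

Take new variables $\varepsilon$, $y_0,\dots,y_{2w}$, and $x_{t,j}$ for $1\le t\le w$ and $j\in\mathbb Z/w\mathbb Z$. For $\ell\ge1$ define
$$p_{\ell,h}=\begin{cases}0&\text{if }h=2w,\\ x_{w+1-\ell,\,h}&\text{if }h<2w\text{ and }\ell\le w,\\ 1/2&\text{if }h<2w\text{ and }\ell>w.\end{cases}$$
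Substitute the following edge weights:

- $\varepsilon^\ell p_{\ell,h}$ on the slanted edge from $(\ell,h)$ to $(\ell-1,h+1)$,
- $\varepsilon^\ell(1-p_{\ell,h})$ on the straight edge from $(\ell,h)$ to $(\ell-1,h)$,
- $i/y_h$ on the ground edge at $(0,h)$, where $i\in\{1,2\}$ is the same for all $h$.

Call the resulting matrices $K_1$ and $K_2$. The powers of $\varepsilon$ make the associated random walk move toward layer $0$. Its step from layer $\ell$ is described by the upper bidiagonal matrix $P_\ell$, with entries $1-p_{\ell,h}$ at $(h,h)$ and $p_{\ell,h}$ at $(h,h+1)$.

To make this precise, put $Y=\operatorname{diag}(y_0,\dots,y_{2w})$ and separate layer $0$ from the other layers:
$$K_i=\begin{pmatrix}iY^{-1}+K_0&-B^T\\-B&W\end{pmatrix}.$$
The blocks $K_0,B,W$ do not depend on $i$, and $K_0$ and $B$ are divisible by $\varepsilon$.

Consider the linear system $WX=B$, and let $X_\ell$ be the block of rows of $X$ belonging to layer $\ell$. Divide the equations of layer $\ell$ by $\varepsilon^\ell$. Their coefficients remain polynomials, and at $\varepsilon=0$ they read
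$$X_1=P_1,\qquad X_\ell-P_\ell X_{\ell-1}=0\quad(\ell\ge2).$$
This system is unitriangular. So $W$ is invertible, $X=W^{-1}B$ is defined at $\varepsilon=0$, and there $X_\ell=P_\ell\cdots P_1$.

The Schur complement $S_i=iY^{-1}+K_0-B^TX$ equals $iY^{-1}$ at $\varepsilon=0$. Hence $K_i$ is invertible, and
$$K_i^{-1}=\begin{pmatrix}0&0\\0&W^{-1}\end{pmatrix}+\begin{pmatrix}I\\X\end{pmatrix}S_i^{-1}\begin{pmatrix}I\\X\end{pmatrix}^{T}.$$
The first term cancels in $K_1^{-1}-K_2^{-1}$, and $2(S_1^{-1}-S_2^{-1})$ has the limit $Y$.

Put $M=P_w\cdots P_1$. For $0\le h<h+k\le2w$, let $e$ be the straight edge from $(w+k,h)$ to $(w+k-1,h)$. Then
$$2\,b_e^T\big(K_1^{-1}-K_2^{-1}\big)b_e\,\Big|_{\varepsilon=0}=a_{h,k}^T\,MYM^T\,a_{h,k},\tag{7}$$
where $a_{h,k}\in\mathbb Q^{2w+1}$ is the coefficient vector of the polynomial $2^{-k}z^h(1+z)^{k-1}(z-1)$. Both substitutions cost $O(w^2)$ operations. By Lemma 1(a), the list of the polynomials (7) has
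$$\underline L\le6\,\underline L(\tau_w)+O(w^2).\tag{8}$$

The vector $a_{h,k}$ has sum zero, is supported on $[h,h+k]$, and is nonzero at both ends of this interval. The matrices $a_{h,k}a_{h,k}^T$ are therefore linearly independent. Indeed, in a nontrivial linear combination, a term with maximal $k$ is the only one contributing to its entry $(h,h+k)$.

There are $\binom{2w+1}2$ of these matrices, so they form a basis of the symmetric matrices with zero row sums. Consequently, for any constant vectors $a,a'$ with sum zero, $a^TMYM^Ta'$ is a linear combination of the polynomials (7). So (8) also holds for the list of all
$$g_{h,s}=(e_h-e_{2w})^T\,MYM^T\,(e_{h+s}-e_{2w}),\qquad0\le h<w,\quad1\le s\le w .$$

The matrix $M$ is upper triangular with last row $e_{2w}^T$, and $h+s<2w$. Thus
$$g_{h,s}=\sum_{k=h+s}^{2w-1}y_k\,M_{h,k}M_{h+s,k}+y_{2w}(M_{h,2w}-1)(M_{h+s,2w}-1).$$
Expanding the product $M$ according to the set $T$ of factors in which the column advances, we find
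$$M_{h,h+s}=\sum_{\substack{T\subseteq\{1,\dots,w\}\\|T|=s}}\ \prod_{t\in T}x_{t,\,h+|T\cap[1,t)|}\ \prod_{t\notin T}\big(1-x_{t,\,h+|T\cap[1,t)|}\big).$$

Give $x_{t,j}$ the weight $u_t$ from Theorem 2, and give $y_k$ the weight $kw$. The unique lightest monomial of $M_{h,h+s}$ comes from $T=T_s$ and has weight less than $w$. The entry $M_{h+s,h+s}$ has constant term $1$. Hence the unique lightest monomial of $g_{h,s}$ is
$$y_{h+s}\prod_{t\in T_s}x_{t,\,h+\kappa(s,t)} .$$
The exponents of the $x$-variables form exactly the path matrix. Lemma 2, Theorem 2 and (8) now give the following.

**Theorem 3.** *As $w$ ranges over the powers of two, the spanning tree polynomial of the planar graph $H_w$ satisfies*
$$L(\tau_w)\ge\underline L(\tau_w)=\Omega(w^2\log w).\qquad\square$$

Combining this with Section 2, we reach the main result.

**Theorem 4.** *For every sufficiently large $n$, there is an explicit $n$-vertex split permutation graph $G$ such that every straight-line program over $\mathbb C$ computing $\Delta_G$ has $\Omega(n\log n)$ multiplications and divisions.*

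*Proof.* Let $w$ be the largest power of two for which $G_w$ has at most $n$ vertices. Then $w^2=\Theta(n)$. Obtain $G$ by adding isolated vertices, which keeps the graph split and its Dilworth number at most 2. Give the added vertices weight $1$, so that the identity of Theorem 1 still holds.

Apply Lemma 1(a) to the polynomial $d_0\Delta_G(d)$, substituting $\prod_ec_e$ for the extra variable $d_0$. This gives $\underline L(\tau_w)\le L(\Delta_G)+O(n)$, and Theorem 3 completes the proof. $\square$

The random choices of Section 4 occur only in the analysis. The graph $G$ does not depend on them.

## 6 Subclasses and the Characteristic Polynomial

Theorem 4 cannot hold for a smaller hereditary class. To see this, we record a version of the linear bound of [7] for a variable diagonal.

By [7, Theorem 1], a graph of clique-width at most $k$ can be built from single vertices, labeled from $\{1,\dots,k\}$, by $n-1$ binary operations. Each operation takes a disjoint union, adds edges between the two parts according to their labels, and relabels each part.

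For a labeled graph, let $W=A+\operatorname{diag}(d)$, and let $U$ be the matrix whose $k$ columns indicate the labels. We maintain $\det W$ and the $k\times k$ matrix $R=U^TW^{-1}U$. All inverses exist over $\mathbb C(d)$. For one binary operation, let $W_0,U_0,R_0$ be the direct sums of the corresponding matrices of the two parts. Then $W=W_0+U_0EU_0^T$ and $U=U_0Z$, for constant matrices $E$ and $Z$ with $2k$ rows. From $WW_0^{-1}U_0=U_0(I+ER_0)$ and the matrix determinant lemma, we get
$$\det W=\det W_0\,\det(I+ER_0),\qquad R=Z^TR_0(I+ER_0)^{-1}Z .$$
Thus $\Delta_G$ has a straight-line program with $O(k^3n)$ operations in total.

**Corollary 1.** *Let $\mathcal C$ be a hereditary class of split permutation graphs. The polynomials $\Delta_G$ with $G\in\mathcal C$ have straight-line programs of size $O(n)$ if and only if $\mathcal C$ omits some split permutation graph.*

*Proof.* By [1, Theorem 1.1], every proper hereditary subclass of the split permutation graphs has bounded clique-width. The program above then has linear size. For the whole class, apply Theorem 4. $\square$

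The separation also applies to values of the characteristic polynomial of unweighted graphs, when twins are encoded by their multiplicities. Let $G$ be an $n$-vertex split graph. Put $b_v=1$ on its clique and $b_v=0$ on its independent set. For positive integers $a_v$, let $G(a)$ arise by replacing each $v$ with $a_v$ twins, mutually adjacent exactly when $b_v=1$. This operation preserves both threshold graphs and split permutation graphs.

Differences of twins of $v$ are eigenvectors with eigenvalue $-b_v$. On the vectors that are constant on each twin class, the adjacency matrix acts as $(A+\operatorname{diag}b)\operatorname{diag}a-\operatorname{diag}b$. Hence
$$\chi(G(a),\lambda)=\chi_G^*(a,\lambda)\prod_v(\lambda+b_v)^{a_v-1},$$
where the nontrivial factor is the polynomial
$$\chi_G^*(a,\lambda)=(-1)^n\,\Delta_G(d)\prod_va_v,\qquad d_v=b_v-\frac{\lambda+b_v}{a_v}.$$

**Corollary 2.** *Fix a complex number $\lambda\notin\{0,-1\}$, and regard the $n$ multiplicities $a_v$ as the inputs of a straight-line program. Computing $\chi_G^*(a,\lambda)$ takes $O(n)$ operations if $G$ is a threshold graph. It takes $\Omega(n\log n)$ operations for the graphs $G$ of Theorem 4.*

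*Proof.* The substitution above has the inverse $a_v=(\lambda+b_v)/(b_v-d_v)$. So the complexities of $\chi_G^*$ and $\Delta_G$ differ by $O(n)$. The two claims follow from [6] and Theorem 4. $\square$

## 7 Open Problems

The vertex-weighted determinant has linear complexity at Dilworth number 1 and superlinear complexity at Dilworth number 2. Its exact order in the second case is unknown. For the planar polynomial $\tau_w$, nested dissection [9] with fast matrix multiplication uses $w^{\omega+o(1)}$ operations, so improving Theorem 3 by a polynomial factor would prove $\omega>2$.

It would be interesting to know whether every minimal hereditary class of unbounded clique-width has superlinear complexity. Finally, our method needs inputs that range over an infinite set. It leaves open Fürer's question whether a logarithmic factor can be saved for a threshold graph given by its binary sequence.
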